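# TRANSFERRING RISK IMPROVEMENTS BETWEEN $p$ POISSON MEANS AND $2p$ GAUSSIAN MEANS

Claude

*Autonomous unpublished manuscript*

Estimation of $p$ Poisson means under the loss $\sum_i(\delta_i-\tau_i)^2/\tau_i$ is known to resemble estimation of a Gaussian mean in $\mathbb C^p=\mathbb R^{2p}$. We prove a nonasymptotic correspondence between the two problems. An explicit map turns each Gaussian estimator, at complex noise variance 1, into a Poisson estimator whose risk is at most the phase-averaged Gaussian risk. Conversely, at any variance $t<1/e$, each Poisson estimator that estimates zero from a zero count has a Gaussian counterpart whose normalized improvement on the usual estimator is everywhere at least $c(t)$ times its own. The constant is free of the dimension and tends to 1 as $t\to0$. For $t>1/e$, no dimension-free constant exists. Both transfers extend to deviance loss. They give two-sided bounds on the minimax improvement over arbitrary constraint sets, and an equivalence of second-order expansions that is uniform in dimension. The converse rests on a sharp inequality for the entropy of Poisson mixtures.

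**1. Introduction.** Let $X$ have independent Poisson components with means $\tau\in(0,\infty)^p$, and give an estimator $\delta$ the risk
$$R(\delta,\tau)=E_\tau\sum_i(\delta_i(X)-\tau_i)^2/\tau_i .$$
In this problem each count behaves like *two* Gaussian observations. The estimator $X$, whose risk is $p$, becomes inadmissible at $p=2$ [Clevenson and Zidek (1975)]. For smooth bounded domains $T$, Johnstone and MacGibbon (1992, 1993) showed that the minimax risk satisfies
$$\rho(mT)=p-\lambda(\Omega)/m+o(1/m),\qquad m\to\infty. \tag{1}$$
Here $\lambda(\Omega)$ is the principal Dirichlet eigenvalue of the *polydisc transform*
$$\Omega=\{\omega\in\mathbb C^p:\tau(\omega)\in T\},\qquad \tau(\omega)=(|\omega_1|^2,\dots,|\omega_p|^2).$$
The same eigenvalue governs the minimax risk for a Gaussian mean confined to $\Omega$.

The two theories meet there only in a limit, with $p$ fixed and the counts large. Johnstone and MacGibbon (1992, Remark 3) left open what connects the statistical problems themselves. This paper supplies a connection that holds for individual estimators, at every parameter point and in every dimension.

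In the Gaussian problem one observes
$$Z=\omega+\sqrt t\,\xi\in\mathbb C^p,$$
where the $2p$ real coordinates of $\xi$ are independent $N(0,\frac12)$. The risk of $d$ is $R_t(d,\omega)=E|d(Z)-\omega|^2$. We compare the *gains* over the usual estimators,
$$\Gamma(\delta,\tau)=p-R(\delta,\tau),\qquad \Gamma_t(d,\omega)=t^{-2}\{pt-R_t(d,\omega)\}.$$
The factor $t^{-2}$ is the usual second-order normalization: with it, the Gaussian minimax gain over a smooth bounded domain $\Omega$ tends to $\lambda(\Omega)$ as $t\to0$. There are three main results.

1. At $t=1$, every Gaussian gain function, averaged over the phases of $\omega$, is matched or exceeded by an explicit Poisson estimator (Section 2).
2. For $t<1/e$, every Poisson estimator $\delta$ that estimates zero from a zero count has a Gaussian counterpart $d$ with $\Gamma_t(d,\omega)\ge c(t)\Gamma(\delta,\tau(\omega))$ everywhere. The constant $c(t)>0$ is explicit, does not involve $p$, and tends to 1 as $t\to0$ (Section 4).
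3. For $t>1/e$, statement 2 fails for every positive constant. For no $t$ can the constant equal 1 (Section 5).

The converse is the harder direction. The Poisson experiment is not a randomization of any of the Gaussian ones. In high dimensions, the counts may also reveal structure in the mean that is nearly invisible in Gaussian data. We control this effect by the entropy inequality of Section 3, whose sharp constant turns out to be the critical variance. Variance stabilization, which gives $\sqrt{X_i}$ variance $\frac14$, would have suggested $t=\frac12$ instead.

Section 6 draws the consequences for minimax risk and gives examples. Section 7 discusses earlier work and open points. Two technical lemmas are proved in the Appendix.

NOTATION. $P_\tau(x)$ is the product Poisson mass function on $\mathbb Z_+^p$, $e_i$ is the $i$th unit vector, and $|x|=\sum_ix_i$ for $x\in\mathbb Z_+^p$. Put $\Theta=\{\omega:\omega_i\ne0\text{ for all }i\}$.

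DEFINITIONS. (i) Let
$$\mathbf D=\{\delta:\ \delta_i(x)=0\text{ whenever }x_i=0\}.$$
Letting $\tau_i\to0$ shows that $\mathbf D$ contains every estimator whose risk is bounded on bounded sets. In particular, it contains every estimator that dominates $X$.

(ii) For estimators with positive components, the *deviance* risk is
$$R^*(\delta,\tau)=2E_\tau\sum_i\{\tau_i\log(\tau_i/\delta_i)-\tau_i+\delta_i\}.$$
The Bayes rule for the flat prior is now $X+1$, and we put $\Gamma^*(\delta,\tau)=R^*(X+1,\tau)-R^*(\delta,\tau)$.

(iii) A prior $F$ for $\tau$, always with finite mean, is lifted to $\omega$ by giving the $\omega_i$ independent uniform phases. Let $G(t)$ be one quarter of the Fisher information (the trace) of the marginal density of $Z$ on $\mathbb R^{2p}$. Let $h(t)$ be the differential entropy of $\tau(Z)$, which equals that of $Z$ minus $p\log\pi$. The identities of Brown (1971) and de Bruijn [Stam (1959)] read
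$$G(t)=\max_dE\,\Gamma_t(d,\omega),\qquad h'(t)=G(t). \tag{2}$$
Convolution does not increase Fisher information, so $G$ is nonincreasing.

(iv) For a positive mass function $f$ on $\mathbb Z_+^p$ with finite mean, attach to each pair $(x,i)$ the numbers
$$a=(x_i+1)f(x),\qquad b=(x_i+1)f(x+e_i),\qquad m_\theta=(1-\theta)a+\theta b\quad(0\le\theta\le1).$$
An unmarked sum runs over all pairs $(x,i)$. Thus $\sum(a-b)=p$. If $f=\int P_\tau\,dF$, then $b=\int\tau_iP_\tau(x)\,dF$. For an array $k=(k_i(x))$ with $\sum k^2(a+b)<\infty$, put
$$Q_\theta(k)=\sum\{2k(a-b)-k^2m_\theta\}.$$
Termwise maximization gives
$$\sup_kQ_\theta(k)=\sum(a-b)^2/m_\theta, \tag{3}$$
and finitely supported $k$ suffice in the supremum.

**2. From Gaussian to Poisson estimators.** In this section $t=1$. For $x\in\mathbb Z_+^p$ let
$$w_x(z)=\pi^{-p}P_{\tau(z)}(x),\qquad z\in\mathbb C^p.$$
This is a probability density in $z$. Under it the phases are uniform, and the $|z_i|^2$ are independent gamma variables with shapes $x_i+1$. Write $\bar\Gamma_1(d,\tau)$ for the average of $\Gamma_1(d,\omega)$ over the torus $\tau(\omega)=\tau$.

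THEOREM 1. *Let $d(z)=z-\psi(z)$ be a Gaussian estimator with $\bar\Gamma_1(d,\tau)>-\infty$ for some $\tau\in(0,\infty)^p$. Put*
$$k_i(x)=\frac1{x_i+1}\int\operatorname{Re}\{\bar z_i\psi_i(z)\}\,w_x(z)\,dz, \tag{4}$$
*and define $\delta\in\mathbf D$ and $\delta^*$ by*
$$\delta_i(x)=x_i\{1-k_i(x-e_i)\},\qquad \delta_i^*(x)=(x_i+1)\{1-k_i(x)+k_i(x)^2/3\}. \tag{5}$$
*Then, for every $\tau\in(0,\infty)^p$,*
$$\Gamma(\delta,\tau)\ge\bar\Gamma_1(d,\tau),\qquad \Gamma^*(\delta^*,\tau)\ge\bar\Gamma_1(d,\tau).$$

The first inequality is an equality for $d(z)=cz$ with $c$ real. It has no analogue with $t<1$, because the gain of $d\equiv0$ near the origin is then close to $p/t>p$.

LEMMA 2. *Let $F$ be a prior on $(0,\infty)^p$, let $f=\int P_\tau\,dF$, and suppose $E|\psi(Z)|^2<\infty$. Then (4) is well defined, $\sum k^2(a+b)<\infty$, and*
$$E\,\Gamma_1(d,\omega)\le Q_\theta(k),\qquad0\le\theta\le1.$$

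PROOF. Let $\phi$ be the density of $\xi$. Expand the factors $e^{z_j\bar\omega_j}e^{\bar z_j\omega_j}$ of $\phi(z-\omega)$ in power series and average over the phases of $\omega$. This gives
$$E\,\phi(z-\omega)=\sum_xf(x)w_x(z),\qquad E\,\omega_i\phi(z-\omega)=\sum_xf(x+e_i)\,z_iw_x(z). \tag{6}$$
Put $V_i(x)=\int|\psi_i|^2w_x$, so that $E|\psi_i(Z)|^2=\sum_xf(x)V_i(x)$. Since $|z_i|^2w_x=(x_i+1)w_{x+e_i}$, the Cauchy–Schwarz inequality can be applied in two ways:
$$\frac1{x_i+1}\Big(\int|z_i\psi_i|\,w_x\Big)^2\le\min\{V_i(x),V_i(x+e_i)\}.$$
Hence both $\sum k^2a$ and $\sum k^2b$ are at most $E|\psi(Z)|^2$, and so is $\sum k^2m_\theta$. The same bounds justify termwise integration in (6), which yields
$$E\sum_i\operatorname{Re}\{(\bar Z_i-\bar\omega_i)\psi_i(Z)\}=\sum k(a-b).$$
Expanding $|Z-\omega-\psi(Z)|^2$, we obtain
$$E\,\Gamma_1(d,\omega)=2\sum k(a-b)-E|\psi(Z)|^2\le Q_\theta(k).\qquad\square$$

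PROOF OF THEOREM 1. Fix $\tau$ with $\bar\Gamma_1(d,\tau)>-\infty$, and apply Lemma 2 to the point mass at $\tau$. The relation $(x_i+1)P_\tau(x+e_i)=\tau_iP_\tau(x)$ gives
$$R(\delta,\tau)=\sum\{a(1-k)^2-2b(1-k)+b\}=p-Q_0(k). \tag{7}$$
This proves the first inequality.

For an estimator of the form $\delta^*_i(x)=(x_i+1)r_i(x)$ we have
$$\Gamma^*(\delta^*,\tau)=2\sum\{b\log r-a(r-1)\}. \tag{8}$$
If $r=1-k+k^2/3$, then $\log r+k+k^2/6$ vanishes at $k=0$ and has derivative $k^3/(9r)$. It is therefore nonnegative, and (8) is at least $Q_{1/3}(k)$. $\square$

**3. An entropy inequality.** Write $H$ for Shannon entropy.

THEOREM 3. *For every $p$ and every compactly supported prior $F$ on $[0,\infty)^p$,*
$$H(X)\ge h(1/e).$$

For the point mass at 0, $H(X)=0$ and $h(t)=p\log(et)$. So $1/e$ cannot be increased.

*A two-parameter family.* We join the Poisson and Gaussian experiments by adding noise before counting. For $u>0$ and $s\ge0$, let $f_{u,s}$ be the marginal law of a vector of independent Poisson counts with conditional means $|\omega_i+\sqrt s\,\xi_i|^2/u$. With $a,b,m_\theta$ computed from $f_{u,s}$, put
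$$S(u,s)=H(f_{u,s})+p\log u,\qquad J_\theta(u,s)=\frac1u\sum\frac{(a-b)^2}{m_\theta}.$$
Thus $S(1,0)=H(X)$. The next lemma is proved in the Appendix.

LEMMA 4. *Let $F$ have compact support in $[0,\infty)^p$. Then $S$ is continuous on $\{u>0,s\ge0\}$. For $s>0$ the following hold.*

(i) *$S$ is continuously differentiable, with*
$$\partial_uS=\frac1u\sum\Big\{b\log\frac ba-b+a\Big\}=\int_0^1(1-\theta)J_\theta\,d\theta, \tag{9}$$
$$\partial_sS=\frac1u\sum(b-a)\log\frac ba=\int_0^1J_\theta\,d\theta. \tag{10}$$

(ii) *$b/a\ge s/(s+u)$ for every pair $(x,i)$.*

(iii) *$h(s)\le S(u,s)\le h(u+s)$.*

*If $F$ has finite support in $(0,\infty)^p$, then (9) also holds at $s=0$.*

PROOF OF THEOREM 3. The ratio of a summand in (9) to the corresponding summand in (10) is $\mu(b/a)$, where
$$\mu(r)=\frac r{r-1}-\frac1{\log r}=\frac{\int_0^1\theta r^\theta\,d\theta}{\int_0^1r^\theta\,d\theta}.$$
The last expression shows that $\mu$ is increasing. Write $N=s/u$ and $q=N/(N+1)$. The summands in (10) are nonnegative, so Lemma 4(ii) gives
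$$\partial_uS\ge\mu(q)\,\partial_sS,\qquad \mu(q)=-N-1/\log q.$$
Now follow the curve
$$u(N)=\frac{N^N}{(N+1)^{N+1}},\qquad s(N)=Nu(N)=q^{N+1},\qquad0<N<\infty,$$
which runs from $(1,0)$ to $(0,1/e)$. Along it, $u'=u\log q<0$ and $s'=u(1+N\log q)=-\mu(q)u'$. Therefore
$$\frac{dS}{dN}=u'\{\partial_uS-\mu(q)\partial_sS\}\le0.$$
By Lemma 4(iii), $S(1,0)\ge S(u(N),s(N))\ge h(s(N))$. Let $N\to\infty$. $\square$

Applying the theorem to the law of $\tau/u$ gives its scaled form,
$$S(u,0)\ge h(u/e),\qquad u>0. \tag{11}$$

**4. From Poisson to Gaussian estimators.** For $0<t<1/e$, put
$$c(t)=1-\frac{5\sigma-\sigma^3}4+\frac\sigma2\log\sigma,\qquad\sigma=\sqrt{et}. \tag{12}$$
Clearly $c(t)\to1$ as $t\to0$. The integral representation (16) below shows that $c(t)>0$.

THEOREM 5. *Let $p\ge1$ and $0<t<1/e$. For every $\delta\in\mathbf D$ there is a Gaussian estimator $d$ such that*
$$\Gamma_t(d,\omega)\ge c(t)\,\Gamma(\delta,\tau(\omega))\qquad\text{for all }\omega\in\Theta.$$
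*The same holds with $\Gamma^*$ in place of $\Gamma$, for every estimator $\delta$ with positive components.*

We first compare Bayes gains. Fix a prior $F$ with finite support in $(0,\infty)^p$. Every $\delta\in\mathbf D$ has the form (5) for some array $k$, and (7) is valid whenever the risk is finite. Integrating (7) and (8) over $F$ and maximizing termwise gives
$$\int\Gamma(\delta,\tau)\,dF\le J_0(1,0),\qquad\int\Gamma^*(\delta,\tau)\,dF\le2\,\partial_uS(1,0). \tag{13}$$
Let $B$ denote either right-hand side. We shall show that $G(t)\ge c(t)B$.

The first step sharpens the upper bound in Lemma 4(iii).

LEMMA 6. *For $v>0$, $\ S(v,0)\le h(v)-\frac12vG(v)$.*

PROOF. Apply Lemma 2 to the Bayes rule for the phase-invariant prior given by the law of $(\omega+\sqrt s\,\xi)/\sqrt u$. Its Poisson marginal is $f_{u,s}$, and its Gaussian Bayes gain at variance 1 is $uG(u+s)$. By (3),
$$J_\theta(u,s)\ge G(u+s),\qquad 0\le\theta\le1.$$
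For $0<u<v$, formulas (9) and (10) now give
$$\frac d{du}S(u,v-u)=-\int_0^1\theta J_\theta(u,v-u)\,d\theta\le-\tfrac12G(v).$$
Hence
$$S(v,0)\le S(u,v-u)-\tfrac12(v-u)G(v)\le h(v)-\tfrac12(v-u)G(v).$$
Let $u\to0$. $\square$

The second step bounds the growth of $S(u,0)$ from below.

LEMMA 7. *For $0<u<1$ and $0\le\theta\le1$,*
$$J_\theta(u,0)\ge\max\{J_\theta(1,0),\ (1-u)J_0(1,0)\}.$$
*Consequently $2\,\partial_uS(u,0)\ge(1-u)_+B$ for all $u>0$.*

PROOF. Let $Y$ be Poisson with means $\tau/u$. Obtain $X$ from $Y$ by retaining each count independently with probability $u$. Let $a,b,m_\theta$ refer to the marginal law of $X$, and $\tilde a,\tilde b,\tilde m_\theta$ to that of $Y$.

Given a finitely supported $k$, put $\tilde k_i(y)=E_yk_i(X)$, where $E_y$ denotes expectation given $Y=y$. For fixed $\tau$,
$$E_\tau(X_i+1-\tau_i)k_i(X)=(1+\tau_i\partial_{\tau_i})E_\tau k_i(X)=E_\tau(Y_i+1-\tau_i/u)\tilde k_i(Y),$$
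because $E_\tau k_i(X)=E_\tau\tilde k_i(Y)$. Thus $\sum k(a-b)=\sum\tilde k(\tilde a-\tilde b)$. Using the array $u\tilde k$ in (3), we get
$$J_\theta(u,0)\ge2\sum k(a-b)-u\sum\tilde k^2\tilde m_\theta. \tag{14}$$
We claim that
$$u\sum\tilde k^2\tilde a\le\sum k^2a,\qquad u\sum\tilde k^2\tilde b\le\sum k^2b,\qquad u\sum\tilde k^2\tilde b\le\frac1{1-u}\sum k^2a. \tag{15}$$

For the first bound, recall the binomial inequality $E_y(X_i+1)^{-1}\le\{u(y_i+1)\}^{-1}$. By Cauchy–Schwarz,
$$u(y_i+1)\tilde k_i(y)^2\le E_y(X_i+1)k_i(X)^2.$$
Average over $Y$ and sum over $i$.

The second bound states that $\sum_iE\,\tau_i\tilde k_i(Y)^2\le\sum_iE\,\tau_ik_i(X)^2$, which is Jensen's inequality.

For the third, note that $\sum\tilde k^2\tilde b=\sum_iE\,Y_i\tilde k_i(Y-e_i)^2$. When $y_i\ge1$, the likelihood ratio of $\operatorname{Bin}(y_i-1,u)$ to $\operatorname{Bin}(y_i,u)$ is
$$\ell=\frac{y_i-X_i}{y_i(1-u)}\le\frac1{1-u}.$$
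It follows that
$$E_y\frac{\ell^2}{X_i+1}\le\frac1{1-u}E_{y-e_i}\frac1{X_i+1}\le\frac1{(1-u)uy_i}.$$
Since $\tilde k_i(y-e_i)=E_y\ell k_i(X)$, Cauchy–Schwarz gives
$$uy_i\tilde k_i(y-e_i)^2\le(1-u)^{-1}E_y(X_i+1)k_i(X)^2,$$
and (15) is proved.

By (15), $u\sum\tilde k^2\tilde m_\theta$ is at most $\sum k^2m_\theta$, and also at most $(1-u)^{-1}\sum k^2a$. Insert each bound in (14) and optimize over $k$. The last assertion of the lemma follows from (9), which also shows that $\partial_uS\ge0$. $\square$

PROOF OF THEOREM 5. Put
$$\varphi(v)=h(v)-h(t),\qquad W(v)=\int_{\sigma^2}^v(1-u)_+\,du.$$
Since $\sigma^2=et$, inequality (11) says that $S(\sigma^2,0)\ge h(t)$. For $v\ge\sigma^2$, Lemmas 6 and 7 therefore give
$$h(v)-\tfrac12vh'(v)\ge S(v,0)\ge h(t)+\tfrac12BW(v).$$
Equivalently,
$$-\frac d{dv}\frac{\varphi(v)}{v^2}\ge B\,\frac{W(v)}{v^3}.$$
Integrate from $\sigma$ to $\infty$. We have $\varphi\ge0$ on this range, and $\varphi(\sigma)\le\sigma G(t)$ because $G$ is nonincreasing. Hence
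$$G(t)\ge B\,\sigma\int_\sigma^\infty\frac{W(v)}{v^3}\,dv=c(t)B. \tag{16}$$
To check the equality, integrate by parts. The coefficient of $B$ becomes
$$\frac{W(\sigma)}{2\sigma}+\frac{1-\sigma+\sigma\log\sigma}2,\qquad W(\sigma)=\sigma-\tfrac32\sigma^2+\tfrac12\sigma^4,$$
which is (12).

It remains to pass from priors to a single estimator. Let $\Pi$ be any finitely supported prior on $\Theta$, and let $F$ be the law of $\tau(\omega)$ under $\Pi$. The Bayes rule $d_F$ for the lift of $F$ commutes with phase rotations, so its risk depends only on $\tau(\omega)$. By (2), (16) and (13),
$$\int R_t(d_F,\omega)\,d\Pi=pt-t^2G(t)\le\int\{pt-t^2c(t)\Gamma(\delta,\tau(\omega))\}\,d\Pi.$$
The minimax theorem, in the form of Lemma 10 in the Appendix, now provides $d$. The argument for $\Gamma^*$ is the same. $\square$

**5. The critical variance.** The number $1/e$ entered through the entropy of the point mass at the origin. We now show that it is the true threshold for the estimation problem, even if one asks only for a comparison of minimax values. For a nonempty set $T\subset(0,\infty)^p$ with polydisc transform $\Omega$, put
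$$\Delta(T)=\sup_{\delta\in\mathbf D}\inf_{\tau\in T}\Gamma(\delta,\tau),\qquad\Delta_t(\Omega)=\sup_d\inf_{\omega\in\Omega}\Gamma_t(d,\omega).$$

THEOREM 8. (i) *If $t>1/e$ and $C<\infty$, there are a dimension $p$ and a bounded set $T\subset(0,\infty)^p$ with $\Delta(T)>C\Delta_t(\Omega)$.*

(ii) *For $p=1$ and every $t>0$, there is $\delta\in\mathbf D$ such that no $d$ satisfies $\Gamma_t(d,\omega)\ge\Gamma(\delta,\tau(\omega))$ throughout $\Theta$.*

PROOF OF (i). We arrange that the positions of the very small means form a codeword. The counts will reveal this word, while the Gaussian data will look almost as if there were no code.

Fix $s\in(1/e,t)$. Let $H_0(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$, the largest entropy of a law on $\mathbb Z_+$ with mean at most $\varepsilon$. Since $\log(es)>0$, we can fix $\varepsilon\in(0,\frac14]$ with
$$H_0(\varepsilon)+\varepsilon/s<\log(es). \tag{17}$$

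*One coordinate.* For $A>1$, let $\chi(\tau)$ equal 1 on $(0,A]$, equal $\log(A^2/\tau)/\log A$ on $[A,A^2]$, and vanish beyond $A^2$. Let $\nu$ be the prior with density $\gamma\chi^2$, where $\gamma$ is the normalizing constant. Convolution does not increase Fisher information, so for all $v>0$,
$$G_\nu(v)\le4\gamma\int\tau\chi'(\tau)^2\,d\tau=\frac{4\gamma}{\log A}=:\eta. \tag{18}$$
Let $U=1\{\tau\le\varepsilon\}$ and $\alpha=P(U=1)=\gamma\varepsilon$. Then $\alpha/\eta=\frac14\varepsilon\log A$, which is unbounded in $A$.

Let $Y=|\omega+\sqrt s\,\xi|^2$. We claim that, for large $A$, the mutual informations satisfy
$$I(U;Y)<I(U;X). \tag{19}$$
Write $H_2$ for binary entropy, and recall that
$$\beta-\beta^2-\beta\log\beta\le H_2(\beta)\le\beta-\beta\log\beta.$$
Put $\beta(x)=\int_0^\varepsilon P_\tau(x)\,d\tau$ and $n(x)=\int\chi^2(\tau)P_\tau(x)\,d\tau\le1$. Since $nH_2(\beta/n)$ increases with $n$,
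$$\gamma^{-1}H(U|X)=\sum_xnH_2(\beta/n)\le\sum_xH_2(\beta)\le\varepsilon\{1-\log\varepsilon+H_0(\varepsilon)\}.$$

The conditional density of $Y$ given $\tau$ is symmetric in $(y,\tau)$ and bounded by $1/s$. Define $\beta(y)$ and $n(y)$ from this kernel in the same way. Then $\beta(y)\le\varepsilon/s$, and $n(y)\to1$ as $A\to\infty$. Also, $\beta/\varepsilon$ is the density of $Y$ given $U=1$. Its entropy is at least $\log(es)$, because the entropy of $\omega+\sqrt s\,\xi$ given $U=1$ is at least that of $\sqrt s\,\xi$. By Fatou's lemma,
$$\liminf_{A\to\infty}\gamma^{-1}H(U|Y)\ge\int H_2(\beta)\,dy\ge\varepsilon\{1-\varepsilon/s-\log\varepsilon+\log(es)\}.$$
Together with (17), this proves (19). Fix $A$ so large that (19) holds and $\alpha>6C\eta$. Choose numbers with
$$I(U;Y)<\kappa<\kappa'<I(U;X).$$

*The code.* Let $\mathcal C=(U^1,\dots,U^L)$ consist of $L=\lceil e^{p\kappa}\rceil$ independent words of length $p$, each with independent Bernoulli$(\alpha)$ letters. The prior $F_{\mathcal C}$ selects a word $U$ uniformly from $\mathcal C$. It then draws the $\tau_i$ independently from $\nu$, conditioned on $1\{\tau_i\le\varepsilon\}=U_i$. Averaged over $\mathcal C$, the law of $\tau$ is $\nu^p$. From now on $U,X,Y$ are vectors, and $p\to\infty$.

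*The Gaussian gain.* Let $\Lambda(U,y)$ be the density of $Y$ given the word $U$, divided by its unconditional density. By symmetry we may suppose that $U^1$ is selected. Given $(U^1,Y)$, each $\Lambda(U^j,Y)$ with $j>1$ has mean 1. Jensen's inequality therefore gives
$$I(\mathcal C;Y)=E\log\frac1L\sum_j\Lambda(U^j,Y)\le\log2+E\{\log\Lambda(U^1,Y)-p\kappa\}_+=o(p).$$
The last step uses the $L^1$ law of large numbers and the choice of $\kappa$.

Thus $Eh_{\mathcal C}(s)=ph_\nu(s)-o(p)$, while $Eh_{\mathcal C}(t)\le ph_\nu(t)$. By (2) and (18),
$$(t-s)\,EG_{\mathcal C}(t)\le E\{h_{\mathcal C}(t)-h_{\mathcal C}(s)\}\le(t-s)p\eta+o(p).$$
For large $p$, Markov's inequality gives $G_{\mathcal C}(t)\le3p\eta$ with probability at least $\frac12$.

*The Poisson gain.* Let $\hat U$ be the first word whose corresponding likelihood ratio for $X$ exceeds $e^{p\kappa'}$, or 0 if there is none. The selected word passes this test with probability tending to 1. Each other word passes with probability at most $e^{-p\kappa'}$. Hence $P(\hat U\ne U)\to0$.

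Take $\delta_i=(1-\hat U_i)X_i$, which defines an estimator in $\mathbf D$. Put $D_i=(X_i-\tau_i)^2/\tau_i-\tau_i$, so that
$$\Gamma(\delta,\tau)=E\Big(\sum_i\hat U_iD_i\,\Big|\,\tau,\mathcal C\Big).$$
Unconditionally, the $D_i$ are independent, identically distributed and integrable. Uniform integrability gives $E\,1\{\hat U\ne U\}\sum_i|D_i|=o(p)$. Since $U$ is a function of $\tau$,
$$\Gamma(\delta,\tau)=\sum_iU_i(1-\tau_i)+o_P(p)\ge\tfrac34p\alpha+o_P(p).$$
Let $T=\{\tau\in(0,A^2]^p:\Gamma(\delta,\tau)\ge p\alpha/2\}$, a set depending on $\mathcal C$. Then $F_{\mathcal C}(T)\to1$ in probability.

*Conclusion.* Choose a sequence of codes with $F_{\mathcal C}(T)\to1$ and $G_{\mathcal C}(t)\le3p\eta$. By construction, $\Delta(T)\ge p\alpha/2$.

Project any Gaussian estimator onto the polydisc $\{|\omega_i|\le A\text{ for all }i\}$. On that polydisc its risk does not increase and is now at most $4pA^2$. Integrating against the lift of $F_{\mathcal C}$, we find
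$$\Delta_t(\Omega)\le G_{\mathcal C}(t)+4pA^2t^{-2}\{1-F_{\mathcal C}(T)\}\le3p\eta+o(p).$$
Since $\alpha>6C\eta$, this proves (i). $\square$

PROOF OF (ii). Take the prior density $M^{-2}\tau e^{-\tau/M}$. The Poisson marginal is $f(x)=(x+1)(1-q)^2q^x$, with $q=M/(M+1)$. By (3) and (7), the best estimator $\delta\in\mathbf D$ has average gain
$$J_0(1,0)=\frac1{M+1}-\frac M{(M+1)^3}=\frac1M+O(M^{-2}).$$
Put $\varepsilon=t/(M+t)$. Then $|Z|^2/(M+t)$ has density $g(y)=\{\varepsilon+(1-\varepsilon)y\}e^{-y}$, and
$$(M+t)G(t)=\int_0^\infty\frac{yg'(y)^2}{g(y)}\,dy=1-\varepsilon(1-\varepsilon)\int_0^\infty\frac{e^{-y}\,dy}{\varepsilon+(1-\varepsilon)y}.$$
The last integral diverges as $M\to\infty$, so $M^2\{M^{-1}-G(t)\}\to\infty$. Hence $G(t)<J_0(1,0)$ for large $M$. By (2), no $d$ matches $\delta$ even on average. $\square$

**6. Minimax risks and examples.** Write $\rho(T)=p-\Delta(T)$ for the minimax risk within $\mathbf D$. This is the minimax risk of Johnstone and MacGibbon (1992) when the closure of $T$ meets every face $\tau_i=0$, for instance when it contains the origin.

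Otherwise $\rho(T)$ exceeds their quantity by at most $\sup_T\sum_i\tau_ie^{-\tau_i}$, the sum being over the faces that are missed. Indeed, resetting $\delta_i$ to 0 when $X_i=0$ adds at most $\tau_ie^{-\tau_i}$ to the risk. For dilations $mT$ of a fixed bounded set, this difference is exponentially small in $m$.

Let $\Delta^*(T)=\sup_\delta\inf_T\Gamma^*(\delta,\tau)$ be the minimax gain under deviance.

THEOREM 9. (i) *For every $p$, every nonempty $T\subset(0,\infty)^p$, every $m>0$ and $0<t<1/e$,*
$$\Delta_{1/m}(\Omega)\le m\,\Delta(mT)\le\Delta_{t/m}(\Omega)/c(t). \tag{20}$$

(ii) *Let $T_n\subset(0,\infty)^{p_n}$ be arbitrary nonempty sets with transforms $\Omega_n$, and let $\lambda_n>0$. The following are equivalent as $n\to\infty$:*

(a) *$\Delta(mT_n)\sim\lambda_n/m$ for every fixed $m>0$;*

(b) *$\Delta_s(\Omega_n)\sim\lambda_n$ for every fixed $s>0$.*

*Both parts also hold with $\Delta^*$ in place of $\Delta$.*

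PROOF. Apply Theorems 1 and 5 to $mT$, whose transform is $\sqrt m\,\Omega$. Rescaling gives $\Delta_t(\sqrt m\,\Omega)=m^{-1}\Delta_{t/m}(\Omega)$, and (20) follows.

Under (b), the limit points of $m\Delta(mT_n)/\lambda_n$ lie in $[1,1/c(t)]$. Letting $t\to0$ gives (a). Conversely, (20) yields
$$c(t)\,\frac ts\,\Delta\Big(\frac tsT_n\Big)\le\Delta_s(\Omega_n)\le\frac1s\,\Delta\Big(\frac1sT_n\Big),$$
and (a) implies (b) in the same way. The proof for $\Delta^*$ is identical. $\square$

At $m=1$, the left inequality in (20) says that $\rho(T)$ never exceeds the Gaussian minimax risk over $\Omega$ at variance 1.

For a fixed set $T$, (20) shows that $\rho(mT)=p-\lambda/m+o(1/m)$ holds exactly when $\Delta_t(\Omega)\to\lambda$ as $t\to0$. Thus (1) and its Gaussian counterpart imply each other, without any reference to the eigenvalue problem. The equivalence extends to unbounded sets, to sets without interior and, by part (ii), to growing dimension.

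EXAMPLE A. *Stein estimation.* By Theorem 1, every minimax estimator of a $2p$-dimensional Gaussian mean produces a Poisson estimator with risk at most $p$. For $p\ge2$ and $t=1$, the James–Stein estimator has $\psi(z)=(p-1)z/|z|^2$. Under $w_x$, the ratio $|z_i|^2/|z|^2$ has mean $(x_i+1)/(|x|+p)$. So $k_i(x)=(p-1)/(|x|+p)$, and (5) becomes
$$\delta(x)=\Big(1-\frac{p-1}{|x|+p-1}\Big)x.$$
This is the estimator of Clevenson and Zidek. Its domination of $X$ is thus a consequence of the James–Stein theorem in dimension $2p$.

EXAMPLE B. *Oracle inequalities.* Give the subsets $K\subset\{1,\dots,p\}$ weights $\pi_K$ summing to 1. Leung and Barron (2006) showed that an exponentially weighted mixture of projection estimators has risk at most $\min_K\{r_K+4v\log(1/\pi_K)\}$. Here $r_K$ is the risk of projection $K$, and $v$ is the variance of a real coordinate. With $v=\frac12$, Theorem 1 turns this mixture into a Poisson estimator satisfying
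$$R(\delta,\tau)\le\min_K\Big\{\#K+\sum_{i\notin K}\tau_i+2\log\frac1{\pi_K}\Big\}$$
for all $\tau\in(0,\infty)^p$, however small the means.

**7. Discussion.** Analogies between Poisson and Gaussian decision theory were developed by Brown (1979) and Johnstone (1984). Komaki (2004) and Li and Komaki (2022) develop them for prediction. The Gaussian eigenvalue expansions are due to Berkhin and Levit (1980) and Bickel (1981). The polydisc transform and (1) are due to Johnstone and MacGibbon (1992, 1993).

Brown, Carter, Low and Zhang (2004) prove asymptotic equivalence of Poisson processes and white noise under smoothness and positivity conditions. Teh and Polyanskiy (2023) compare total variation distances between univariate Poisson and Gaussian mixtures. The comparisons here concern two particular losses, but they are nonasymptotic and impose no regularity on the parameter set.

REMARK 1. Several ingredients are borrowed. The first identity in (6) is the Poisson mixture representation of the noncentral chi-squared law. In quantum optics, $X$ and $Z$ (at $t=1$) are the photon counts and the heterodyne measurement of the same coherent state, and (4) corresponds to the Toeplitz quantization of Berezin (1972).

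Lemma 4(iii) is a commutative case of the inequalities of Berezin (1972) and Lieb (1973). The bounds $J_\theta(u,s)\ge G(u+s)$ and $J_\theta(u,0)\ge J_\theta(1,0)$ are instances of the monotonicity of quantum Fisher information [cf. Petz (1996)]. Relations such as (9) between entropy and Poisson estimation appear in Guo, Shamai and Verdú (2008).

De Palma, Trevisan and Giovannetti (2017) obtain sharp inequalities by differentiating entropy along thinning. Lapidoth and Moser (2009) give a different lower bound for the entropy of a univariate Poisson mixture, in terms of the differential entropy and mean of the prior. Section 5 uses Shannon's random coding and the covering argument of Wyner (1975).

REMARK 2. The converse compares gains rather than risks. When the Poisson risk is a small fraction of $p$, Theorem 5 does not determine its order. For example, if $T$ is a single point with large coordinates, $\rho(T)$ is nearly zero, while the Gaussian observer must still estimate $p$ phases.

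REMARK 3. We have not decided whether a dimension-free converse holds at $t=1/e$ itself. Formula (12) gives $1-c(t)=O(\sqrt t\log(1/t))$, and we do not claim that this rate is best possible. The estimator in Theorem 5 comes from a compactness argument, and an explicit construction would be of interest.

## APPENDIX

PROOF OF LEMMA 4. For fixed $\tau$ the counts are independent. Each has a probability generating function of the form
$$M(\zeta)=\frac u{u+s\zeta}\exp\Big(-\frac{\tau_i\zeta}{u+s\zeta}\Big),\qquad\zeta=1-z. \tag{21}$$
Since $F$ has compact support, (21) gives $f_{u,s}(x)\le Ce^{-c|x|}$, locally uniformly on $\{u>0,s\ge0\}$. Dominated convergence then shows that $S$ is continuous.

(ii) With $N=s/u$, the first factor in (21) is $(1+N\zeta)^{-1}$. It generates the geometric law with ratio $q=N/(N+1)$. The second factor generates a compound Poisson law on $\mathbb Z_+$, because
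$$\frac\zeta{1+N\zeta}=\frac1{1+N}\Big(1-\frac z{1+N\zeta}\Big).$$
The convolution of this geometric law with any law on $\mathbb Z_+$ satisfies $f(x+1)\ge qf(x)$. Taking products and mixing over $\tau$ preserves the inequality.

(i) Differentiating (21) gives
$$u\,\partial_uM=-\zeta\,\partial_\zeta M,\qquad u\,\partial_sM=-\zeta M-\zeta^2\partial_\zeta M.$$
Comparing coefficients, we obtain $u\,\partial_uf=\mathcal L_-f$ and $u\,\partial_sf=(\mathcal L_-+\mathcal L_+)f$, where
$$\mathcal L_-f(x)=\sum_i\{(x_i+1)f(x+e_i)-x_if(x)\},$$
$$\mathcal L_+f(x)=\sum_i\{x_if(x-e_i)-(x_i+1)f(x)\}.$$

For $s>0$, part (ii) gives $f(x)\ge f(0)q^{|x|}$. For $s=0$ and $F$ finitely supported in $(0,\infty)^p$, we have directly $|\log f(x)|\le C(1+|x|^2)$, locally uniformly in $u$. In both cases the exponential tail bound allows us to differentiate the entropy termwise and to sum by parts:
$$-\sum_x(\mathcal L_-f)\log f=\sum b\log\frac ba,\qquad-\sum_x(\mathcal L_+f)\log f=\sum a\log\frac ab.$$
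With $\sum(a-b)=p$, these give the first equalities in (9) and (10). The second equalities follow from
$$b\log\frac ba-b+a=\int_0^1\frac{(1-\theta)(a-b)^2}{m_\theta}\,d\theta,\qquad(b-a)\log\frac ba=\int_0^1\frac{(a-b)^2}{m_\theta}\,d\theta.$$

(iii) Let $g_s$ be the density of $\tau(\omega+\sqrt s\,\xi)$, and put $\hat f=u^{-p}f_{u,s}$. The definition of $f_{u,s}$ and the first identity in (6) give
$$\hat f(x)=\int g_s(y)\,u^{-p}P_{y/u}(x)\,dy,\qquad g_{u+s}(y)=\sum_x\hat f(x)P_{y/u}(x).$$
Each right-hand side is an average with respect to a probability measure. Apply Jensen's inequality for $-v\log v$ to each. Multiply the first result by $u^p$ and sum over $x$, and integrate the second over $y$. Since $-u^p\sum_x\hat f\log\hat f=S(u,s)$, the two bounds follow. $\square$

The last lemma is a standard form of the minimax theorem [cf. Le Cam (1986)].

LEMMA 10. *Let $r:\Theta\to(-\infty,\infty]$. Suppose that $\inf_d\int R_t(d,\omega)\,d\Pi\le\int r\,d\Pi$ for every finitely supported prior $\Pi$ on $\Theta$. Then some estimator $d$ has $R_t(d,\omega)\le r(\omega)$ for all $\omega\in\Theta$.*

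PROOF. We may assume that $r(\omega_0)<\infty$ for some $\omega_0$. Let $K\subset\{r<\infty\}$ be a finite set containing $\omega_0$, and let $\varepsilon>0$. Since the loss is convex, the vectors in $\mathbb R^K$ that lie above some risk vector form a convex set. The hypothesis and the separating hyperplane theorem show that
$$\mathcal E(K,\varepsilon)=\{d:R_t(d,\omega)\le r(\omega)+\varepsilon\text{ for all }\omega\in K\}$$
is nonempty.

Regard $\mathcal E(K,\varepsilon)$ as a subset of $L^2$ of the law of $Z$ under $\omega_0$. It is bounded and convex. It is closed by Fatou's lemma, since the Gaussian laws are mutually absolutely continuous. It is therefore weakly compact. These sets have the finite intersection property, and any $d$ in their intersection has the required risk. $\square$
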